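# The Worst-Case Cost of Non-Minimal Working Sets in Training Support Vector Machines without Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Support vector machines (SVMs) without bias can be trained one variable at a time by sequential minimal optimization (SMO). Dogan, Glasmachers, & Igel recommend adding a second variable by second order selection (S2DO). We determine how much such additional variables can cost. We assume a normalized dual problem with $m$ variables, $C\ge1$, a start at the origin, and a fixed stopping accuracy $\varepsilon\in(0,1)$.

In the worst case, S2DO needs $\Theta(m)$ times as many iterations as SMO. Its iteration count is at most quadratic in that of SMO, and this is tight. If a third variable is selected in the same way, the worst-case factor is $\Theta(m^2)$, and it is attained on problems that SMO solves in a bounded number of iterations.

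The upper bounds hold for all solvers that optimize exactly over a working set containing a most violating variable. The lower bounds use separable two-class problems with a linear kernel on unit vectors, large $C$, and the initial tie broken by index. A simple guard restores the guarantee of SMO for every fixed working set size.

## 1 Introduction

Without bias terms, the dual problems of the multi-class SVMs of Weston & Watkins (WW) and Lee, Lin, & Wahba (LLW) have only box constraints. A decomposition algorithm can then use any working set size. Dogan, Glasmachers, & Igel [1] propose size two in preference to the minimal size one. Their S2DO algorithm takes the variable that SMO would take and adds a partner. On their benchmarks this divides the number of iterations by factors between about 1.8 and 264. Steinwart, Hush, & Scovel [10] also found pairs advantageous for binary machines.

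From any given point, an S2DO step improves the objective at least as much as an SMO step. This leaves three questions about whole runs. Can S2DO need many more iterations than SMO? Does a third variable help? Can one enlarge the working set without losing the guarantee of SMO?

This study answers these questions in the worst case. Let $T_1$, $T_2$, and $T_3$ be the iteration counts of SMO, of S2DO, and of its three-variable extension S3DO on the same problem. For normalized problems with $m$ variables, $C\ge1$, a start at the origin, and fixed accuracy, we obtain:

| Solver | Largest ratio to $T_1$ | Best bound in terms of $T_1$ alone |
|---|---|---|
| S2DO | $\Theta(m)$ | $\Theta(T_1^2)$ |
| S3DO | $\Theta(m^2)$ | none exists |
| either solver with a guard | $O(1)$ | $O(T_1)$ |

In particular, there are problems with margin bounded away from zero on which SMO stops after $O(1)$ iterations and S3DO needs $\Omega(m^2)$.

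We first describe the problems and solvers. Next we prove the upper bounds, and then we construct the matching examples. The appendix shows how to reach the starting configurations of these examples from the origin.

## 2 Dual Problems and Solvers

We consider

$$\max_\alpha\ f(\alpha)=\mathbf 1^{\mathrm T}\alpha-\tfrac12\alpha^{\mathrm T}Q\alpha\qquad\text{s.t.}\quad 0\le\alpha_n\le C\quad(n=1,\dots,m),\tag{1}$$

where $Q$ is the Gram matrix of unit vectors $u_1,\dots,u_m$ and $1\le C\le\infty$. We assume that the maximum $F=f(\alpha^\star)$ exists. Note that $F\ge1/2$. With $w=\sum_n\alpha_nu_n$, the gradient has components $g_n=1-\langle u_n,w\rangle$.

For a normalized kernel, the WW and LLW duals without bias have a constant linear term and a constant diagonal. They take the form (1) after rescaling, and our conditions on $C$ and $\varepsilon$ refer to the rescaled problem. Conversely, every problem (1) is the dual of a two-class SVM with linear kernel, arbitrary labels $\pm1$, and inputs $\pm u_n$. For $C=\infty$ its margin is $(2F)^{-1/2}$.

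A variable is *free* if $0<\alpha_n<C$. It is *violating* if $g_n>0$ and $\alpha_n<C$, or if $g_n<0$ and $\alpha_n>0$. Let $V$ be the largest $|g_n|$ among violating variables. A violating variable attaining $V$ is a *leader*.

**Decomposition.** Fix $\varepsilon\in(0,1)$. A *$q$-solver* starts at $\alpha=0$. While $V>\varepsilon$, it picks a leader and at most $q-1$ *partners*, and maximizes $f$ exactly over this working set. At the origin all variables are leaders, and we assume that the first index is picked. All other ties may be broken arbitrarily. SMO is the 1-solver.

**Second order selection.** The *gain* $\Gamma(B)$ of a set $B$ is the increase of $f$ obtainable on $B$ when the box is ignored. For invertible matrices, $\Gamma(B)=\frac12g_B^{\mathrm T}Q_B^{-1}g_B$ and

$$\Gamma(B\cup\{n\})-\Gamma(B)=\frac{(g_n-Q_{nB}Q_B^{-1}g_B)^2}{2\,(1-Q_{nB}Q_B^{-1}Q_{Bn})}.\tag{2}$$

Following Fan, Chen, & Lin [2], S2DO adds to the leader the violating variable that maximizes the gain. Our results on S2DO also hold if all variables are candidates. We define S3DO, which is not proposed in [1], by adding one more violating variable in the same way.

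**Guarded solvers.** A $q$-solver is *guarded* if it uses no partners whenever the Newton step of the leader $i$ is infeasible, that is, whenever $\alpha_i+g_i\notin[0,C]$.

**Earlier analyses.** A leader close to a bound may yield little progress [8]. For single-variable updates, Karimireddy et al. [5] show that at most half of the steps are clipped in this way, and they derive rates independent of $m$. The upper bound in Theorem 1 adapts their argument. Ramesh et al. [9] point out that this count breaks down for pairs under an equality constraint.

Steps that exchange one active variable for another are known as swap steps in the pairwise Frank–Wolfe method, where Lacoste-Julien & Jaggi [7] give a factorial bound on their number. Guards against them appear in [12, 4]. For cyclic rather than greedy selection, Sun & Ye [11] prove a gap of order $m^2$ to random selection, and Gladin & Ibodova [3] study the effect of box constraints. We know of no earlier lower bound separating second order selection from SMO on problem (1).

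## 3 Upper Bounds

Let $N=F/\varepsilon$. For iteration $t$ of a $q$-solver, let $G_t$ be the gap $F-f(\alpha)$ before it, $\Delta_t$ the increase of $f$, and $\Delta w_t$ the change of $w$. Put

$$\theta_t=\max\{\varepsilon,\ G_t/(8F)\},\qquad \delta_t=\Delta_t/\theta_t^2,\qquad \lambda_t=\|\Delta w_t\|/\theta_t .$$

The sequence $\theta_t$ is non-increasing. We call the iteration *short* if $\delta_t<1/32$, and *long* otherwise.

**Lemma 1.** *Every $q$-solver has the following properties.*

*(a) Before iteration $t$ we have $\theta_t\le\min\{1,V\}$.*

*(b) $\lambda_t^2\le2\delta_t$.*

*(c) $\sum_t\delta_t\le16N$. Hence at most $L=512N$ iterations are long.*

*(d) In a short iteration the leader starts free and moves to a bound, over a distance $\mu_t\le2\delta_t\theta_t$.*

*Proof.* (a) If $f(\alpha)\ge0$, then $F\ge f(\alpha/2)=\frac14f(\alpha)+\frac14\|\alpha\|_1$ gives

$$\|\alpha\|_1\le4F.\tag{3}$$

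By concavity, $G_t\le g^{\mathrm T}(\alpha^\star-\alpha)\le V\|\alpha^\star-\alpha\|_1\le8FV$. Moreover $\varepsilon<V$ and $G_t\le F$.

(b) Let $\alpha'$ and $g'$ be the new point and gradient. Then $\Delta_t=g'^{\mathrm T}(\alpha'-\alpha)+\frac12\|\Delta w_t\|^2$. The first term is non-negative because the subproblem is solved exactly.

(c) The sum is at most $\int_0^\infty\max\{\varepsilon,G/(8F)\}^{-2}\,dG=16N$.

(d) Let $\mu_t>0$ be the distance from the leader to the bound towards which its gradient points. Moving the leader alone increases $f$ by at least $\frac12\theta_t\min\{\theta_t,\mu_t\}$. Thus $\mu_t\le2\delta_t\theta_t<1/16<C$, so the leader is free. By (b), its gradient changes by less than $\theta_t/4$ and keeps its sign. The leader therefore ends at that bound. ∎

### 3.1 SMO and Guarded Solvers

For fixed $\varepsilon$, the value $F$ determines the iteration count of SMO up to constant factors.

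**Theorem 1.** *A guarded $q$-solver stops within $512(q+1)N$ iterations. SMO satisfies*

$$(1-\varepsilon)^4F/8\le T_1\le1024F/\varepsilon .$$

*Proof.* In a short iteration $\mu_t<\theta_t\le V$, so the guard applies and the number of free variables drops by one. A long iteration raises this number by at most $q$. Hence there are at most $(q+1)L$ iterations. SMO is trivially guarded.

For the lower bound, let $\alpha$ be the final point of SMO. Put $e_n=g_n$ for violating $n$ and $e_n=0$ otherwise. Then $|e_n|\le\varepsilon$, and $\alpha$ maximizes $f(\alpha')-e^{\mathrm T}\alpha'$ over the box. Comparison with $\alpha'=(1-\varepsilon)\alpha^\star$ gives $2\|\alpha\|_1\ge(1-\varepsilon)^2F$. An SMO step has length $\|\Delta w_t\|\le\sqrt{2\Delta_t}$, so $\|\alpha\|_1^2\le2T_1F$ by the Cauchy–Schwarz inequality. ∎

### 3.2 Unguarded Solvers

A variable that has just been optimized can lead again only after $w$ has moved. We therefore bound the length of the path of $w$.

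**Theorem 2.** *Every $q$-solver stops within $O(Nm^2)$ iterations. Every 2-solver stops within $O(N\min\{m,N\})$ iterations. The constants are absolute.*

*Proof.* Suppose that at most $k$ variables are free at any time. Cut the run into windows of $k+1$ iterations. Call a complete window *regular* if all its iterations are short and $\theta_t$ falls by less than a factor of two within it. At most $L+\log_2(1/\varepsilon)+1=O(N)$ windows are not regular.

In a regular window, some leader has already been in a working set of that window. Otherwise Lemma 1(d) would give $k+1$ distinct variables that were free when the window began. After its last previous optimization this variable was free, so its gradient was zero. When it leads at time $t$, its gradient has modulus at least $\theta_t$. Thus $w$ has moved by at least $\theta_t$, and

$$\sum_{t\in\text{window}}\lambda_t\ge\tfrac12 .\tag{4}$$

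Take $k=m$. By (4), Lemma 1(b), and the Cauchy–Schwarz inequality, each regular window has $\sum\delta_t\ge1/(8(m+1))$. There are $O(Nm)$ such windows by Lemma 1(c). This proves the first claim.

Now let $q=2$. Call a short iteration a *swap* if its partner moves from a bound to a free value. A swap preserves the number of free variables, any other short iteration lowers it, and a long iteration raises it by at most two. Hence we may take $k=\min\{m,\lfloor2L\rfloor\}$, and at most $3L$ iterations are not swaps. By (4), it suffices to show $\sum_t\lambda_t=O(N)$.

Call a swap *matched* if the next iteration whose working set contains its partner is also a swap. The partner of an unmatched swap either next appears in a non-swap or remains free until the end. So there are at most $6L+2L$ unmatched swaps. Since $\lambda_t\le\frac12+\delta_t$, unmatched swaps and non-swaps together contribute at most $11L/2+16N$ to $\sum\lambda_t$.

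Let swap $t$ be matched to swap $t'$. Its partner leaves a bound by a distance of at most $\|\Delta w_t\|+\mu_t<1/2$. At time $t'$ this variable is free, so it must be the leader, and it moves to a bound over the distance $\mu_{t'}<1/16$. Since $C\ge1$, this is the bound that it left. Its first move therefore also had length $\mu_{t'}$, and

$$\lambda_t\le(\mu_t+\mu_{t'})/\theta_t\le2\delta_t+2\delta_{t'} .$$

The map $t\mapsto t'$ is injective, so matched swaps contribute at most $64N$. ∎

## 4 Lower Bounds

All examples have $C=\infty$ and a positive definite matrix $Q$. By (3), the runs are the same for every $C>4F$.

### 4.1 Switches and Warm Starts

Let $q=2$ for S2DO and $q=3$ for S3DO. A *switch* with *axis* $p$, where $0<\|p\|<1$, consists of $q$ variables with vectors $p+\sqrt{1-\|p\|^2}\,z_j$. The unit vectors $z_j$ form a regular simplex centered at zero, in a subspace orthogonal to everything else. While the members have equal values, they share the gradient $g=1-\langle p,w\rangle$.

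Suppose that a member leads with $g\ge1$, and that $p$ is sufficiently short in terms of a bound on all gradients. Then the working set is the switch. Indeed, as $p\to0$, an outside variable increases the gain by $g_n^2/2+o(1)$, whereas the full switch has gain $g^2/(2\|p\|^2)$. For $q=3$, a second member increases the gain by $3g^2/2+o(1)$, which beats every violating outsider. The step keeps the values equal and adds $gp/\|p\|^2$ to $w$. We say that the switch *fires*.

It is convenient to design examples with an arbitrary linear term and starting point. A *warm problem* maximizes $b^{\mathrm T}\alpha-\frac12\alpha^{\mathrm T}Q\alpha$ over $\alpha\ge0$, starting at a point $\alpha^0$ with non-empty support $I$. Here $Q$ is the Gram matrix of linearly independent unit vectors $u_n$.

**Lemma 2.** *Consider S2DO or S3DO on a warm problem. Let $H,W\ge1$, and assume the following.*

*(i) $|I|\le W$, and there are vectors $w_0,\bar w$ of squared norm at most $W$ with $b_n=1-\langle u_n,w_0\rangle$ and $\langle u_n,\bar w\rangle\ge1$ for all $n$.*

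*(ii) $\|\alpha^0\|_1\le H$, $\|b\|_\infty\le H$, and $x^{\mathrm T}Qx\ge\|x_I\|^2/H$ for all $x$.*

*(iii) However ties are broken, in each of the first $T$ iterations we have $V\ge1$, $\|g\|_\infty\le H$, and $\|\alpha_I\|_\infty\le H$. The working set $B$ has $q$ elements, the eigenvalues of $Q_B$ are at least $1/H$, and each partner increases the gain by at least one.*

*Then there is a problem (1) with $C=\infty$, a positive definite matrix, $O(|I|)$ additional variables, and $F=O_H(W)$, on which the solver performs at least $T$ iterations for every $\varepsilon\in(0,1)$.*

The proof is in appendix A. In a warm problem we write $w=w_0+\sum_n\alpha_nu_n$, so that again $g_n=1-\langle u_n,w\rangle$.

### 4.2 Working Sets of Size Two

We let two switches fire alternately. Between consecutive firings, S2DO has to move $k$ tiny values, each from one variable to a nearly parallel twin.

**Theorem 3.** *For all integers $1\le k\le R$ there is a problem (1) with $C=\infty$, $m=O(k)$, and $F=O(R)$ on which S2DO performs at least $kR$ iterations for every $\varepsilon\in(0,1)$. The constants are absolute.*

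*Proof.* Fix a sufficiently small absolute constant $\eta>0$, and then a sufficiently small $\mu>0$ depending on $k$. Let $v_+,v_-$ be unit vectors with $\langle v_+,v_-\rangle=-c$, where $c=1-1/(4R)$. Take two switches with axes $\eta v_\pm$, and denote their gradients by $h_\pm$. For $a=1,\dots,k$ add twins with vectors

$$t_a^\pm=-2\eta v_\pm+\eta e_a^\pm+\sqrt{1-5\eta^2}\,z_a ,$$

where all $e_a^\pm$ and $z_a$ are new orthonormal vectors. Initially $\alpha_a^-=\mu$ for all $a$, and all other variables vanish.

Put $\beta=2\eta^2\mu(1+c)$. Choose the component of $w_0$ in the span of $v_\pm$ so that initially $h_+=0$ and $h_-=2$. The corresponding component of $w$ is $(v_+-v_-)/(\eta(1+c))$. Choose the coefficients of the $z_a$ in $w_0$ so that, whenever $\alpha_a^++\alpha_a^-=\mu$,

$$g(t_a^\pm)=-2h_\pm+2a\beta+\eta^2(\mu-\alpha_a^\pm).\tag{5}$$

These coefficients are bounded, so $\|w_0\|^2=O(k)$.

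A *round* starts in a state where, for some sign $s$, we have $h_s=0$, $h_{-s}=h\in[3/2,2]$, and $(\alpha_a^{s},\alpha_a^{-s})=(0,\mu)$ for all $a$. We claim that iteration $a$ of the round moves the value $\mu$ from $t_a^{-s}$ to $t_a^s$. Each such move raises $h_s$ by $\beta$ and lowers $h_{-s}$ by $\beta$.

Assume that $a-1$ moves have been made. By (5), the leader is $t_a^{-s}$, with gradient $-2h+O(k\mu)$. Its twin has gradient $2\beta+\eta^2\mu>0$ and is violating. The twins have inner product $1-\Theta(\eta^2)$, so by (2) the twin increases the gain by $\Omega(\eta^{-2})$. Every other variable has inner product $O(\eta^2)$ with the leader and increases the gain by $O(1)$. Thus the twin is selected. After the claimed move, (5) gives $g(t_a^s)=0$ and $g(t_a^{-s})<0$, so the move solves the subproblem.

After $k$ moves, the switch with sign $-s$ leads and fires. Then $h_{-s}=0$ and $h_s=k\beta+c(h-k\beta)\in[ch,h]$. Because $c^R\ge3/4$, at least $R$ rounds take place.

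The vector

$$\bar w=\frac{v_++v_-}{\eta(1-c)}+4\sum_az_a$$

has inner product at least one with the vector of every variable, and $\|\bar w\|^2=8R/\eta^2+16k$. The directions $e_a^-$ give $x^{\mathrm T}Qx\ge\eta^2\|x_I\|^2$. The matrices of all working sets have eigenvalues at least $\eta^2$. Lemma 2 therefore applies with an absolute constant $H$ and with $W=O(R)$. ∎

### 4.3 Working Sets of Size Three

With three variables, a short iteration can increase the number of free variables. This removes the limitation on which the bound for 2-solvers rests.

**Theorem 4.** *There are absolute constants $F_0,c_1>0$ such that for every sufficiently large $m$ there is a problem (1) with $C=\infty$, at most $m$ variables, and $F\le F_0$, on which S3DO performs at least $c_1m^2$ iterations for every $\varepsilon\in(0,1)$.*

The construction has two kinds of variables. *Tokens* have tiny values and supply all leaders. *Movers* are selected as partners and rotate $w$ in a plane. The rotation makes one token after another the most violating variable.

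The tokens first multiply until a revolution consists of $\Theta(m)$ steps. A revolution then increases the objective by only $O(1/m)$, so it can be repeated $\Omega(m)$ times with the same variables. The principle that many small projections turn a vector with almost no loss of norm is classical; see, for example, [6].

*Proof.* We construct a warm problem. Fix a sufficiently small absolute constant $\eta>0$, and let the integer $k$ be large in terms of $\eta$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are independent of $\eta$ and $k$ unless stated otherwise. Two further parameters $\omega>0$ and $\mu>0$ are taken sufficiently small, in this order, after $k$ is fixed.

**The schedule.** We label the intended iterations, called *events*, by angles. Let

$$k_r=\min\{k,\lceil\eta^{-5}(3/2)^r\rceil\},\qquad \ell_r=2k_{r-1}-k_r=\Theta(k_r).$$

*Phase* $r$ is the interval $[r\pi/3,(r+1)\pi/3)$. It contains $\ell_{r-4}$ *removals*, $\ell_r$ *insertions*, and $k_r+k_{r-4}$ *splits*. Events of each kind are equally spaced, starting at the left endpoint. Events at the same angle occur in the order just listed.

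Each event has its own token, which dies at that event, and two designated partners.

- At an insertion, the partners are a pair of newborn movers.
- At a removal, the partners are the movers born at an angle $4\pi/3$ earlier, and they die.
- At the $j$-th split of phase $r$, the partners are two newborn tokens, namely those of events $2j-1$ and $2j$ of phase $r+1$.

Phase $r+1$ has exactly $2(k_r+k_{r-4})$ events, so every event receives a token. A token born in phase $r$ lives for an angle $\pi/3+O(1/k_r)$. We say that a token is *linked* to its two partners, and they to it.

Let $r^\star$ be the first phase with $k_r=k$. The run consists of phases $0,\dots,r^\star+\lfloor\eta^5k\rfloor$. We keep the variables that are alive at some time during the run. A bounded number of earlier and later phases serve only to define their data.

**The values.** Define a continuous function $\rho$ by $\rho(0)=\eta^{-3}$ and $\rho'=-\eta^{-4}\rho/k_r$ in phase $r$. Throughout the run, $\rho=\eta^{-3}(1+O(\eta))$.

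Variables that are not alive have value zero. While alive, a token born at angle $\varphi$ has value $\mu\rho(\varphi)$. Both movers of a pair $l$, born at angle $\varphi_l$ in phase $r$, have value $a_l=\rho(\varphi_l)\pi/(3\ell_r)$.

Summing over the live pairs, put

$$A=\sum_la_l,\qquad Z=\sum_la_le^{\mathrm i\varphi_l},\qquad\zeta=Z/A .$$

We regard $\mathbb C$ as the Euclidean plane. At angle $\varphi$, approximating the sums by integrals gives

$$\eta^3A=\tfrac{4\pi}3+O(\eta),\qquad\zeta=\xi e^{\mathrm i(\varphi-2\pi/3)}+O(\eta),\qquad\xi=\tfrac{3\sqrt3}{4\pi}<\tfrac12.\tag{6}$$

**The vectors.** Give tokens the sign $s_n=1$, and give the two movers of a pair the signs $1$ and $-1$. Put

$$u_n=s_n\big(\sqrt{1-\eta}\;e+z_n\big)+y_n .$$

The unit vector $e$, the vectors $z_n$, and the vectors $y_n\in\mathbb C\times\mathbb R^2$ lie in three mutually orthogonal spaces. We set $\|z_n\|^2=\eta-\|y_n\|^2$. For $n\ne n'$ we set $\langle z_n,z_{n'}\rangle=\eta/20$ if the variables are linked, and zero otherwise. We will have $\|y_n\|=O(\eta)$, so such vectors exist by diagonal dominance.

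A mover born at angle $\psi$ has $y_n=\eta^2(e^{\mathrm i\psi},\sqrt c,0)$. The number $c>0$ and the vectors $y_n$ of the tokens are specified below.

We first compute gradients with $\mu=0$. Because of their opposite signs, the two movers of a pair cancel along $e$. They also cancel in every link to a token.

**Gradients of movers.** For a mover born at angle $\psi$ in phase $r$,

$$g_n=b_n-\|z_n\|^2\alpha_n-2\eta^4\sum_la_l\big(c+\cos(\varphi_l-\psi)\big).\tag{7}$$

Choose $b_n$ so that $g_n=0$ immediately after its birth. From phase $r^\star+5$ on, the states immediately after insertions agree up to rotation and scaling. A single linear equation for $c$ therefore ensures $b_n=0$ for all movers born in these phases. Choose $c$ in this way.

Let $c_0=3\sqrt3/(8\pi)$ and $\Psi(\tau)=c_0\tau+\sin\tau$. The function $\Psi$ vanishes at $0$ and $4\pi/3$. It is positive in between, since $\sin\tau/\tau$ decreases on this interval. Consider the sum in (7) with $c_0$ in place of $c$. Up to an error $O(\eta^{-3}/k_r)$, its values immediately after the birth and after the death of the mover are, respectively,

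$$\int_0^{4\pi/3}\rho(\psi-\tau)\Psi'(\tau)\,d\tau=\int_0^{4\pi/3}\rho'(\psi-\tau)\Psi(\tau)\,d\tau=-\Theta(\eta^{-7}/k_r),$$

$$\int_0^{4\pi/3}\rho(\psi+\tau)\Psi'(\tau)\,d\tau=-\int_0^{4\pi/3}\rho'(\psi+\tau)\Psi(\tau)\,d\tau=+\Theta(\eta^{-7}/k_r).$$

Also, $\|z_n\|^2\alpha_n=\eta^4\,O(\eta^{-6}/k_r)$. The equation for $c$ thus gives $c-c_0=O(\eta^{-4}/k)=O(\eta)$, so $c$ is positive. During the life of the mover, $A$ changes by $O(\eta^{-7}/k_r)$. Hence $(c-c_0)A$ changes by only $O(\eta^{-6}/k_r)$. Substituting into (7), we find

$$b_n=O(\eta^{-3}/k_r),\qquad g_n=-\Theta(\eta^{-3}/k_r)<0\ \text{ immediately after death}.\tag{8}$$

At all times, $g_n=O(\eta)$.

Inserting the pair $l=\{n,n'\}$ lowers both gradients by $a_l(1+Q_{nn'})>0$, and removing it raises them by the same amount. Both movers are therefore violating just before their insertion and just before their removal.

**Gradients of tokens.** For a token $n$, let $\zeta_n^{\mathrm b}$ be the value of $\zeta$ at its birth and $\zeta_n^{\mathrm d}$ the value just before its death. Let $j_n$ be the number of consecutive splits immediately preceding its event. Put $b_n=0$, and choose the first three real coordinates of $y_n$ so that

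$$g_n=\eta^3A\,(1-\omega j_n)\,\frac{\langle\zeta-\zeta_n^{\mathrm b},\zeta_n^{\mathrm b}\rangle}{\langle\zeta_n^{\mathrm b}-\zeta_n^{\mathrm d},\zeta_n^{\mathrm b}\rangle}.\tag{9}$$

This is possible because $g_n=-\langle y_n,2\eta^2(Z,\sqrt cA,0)\rangle$ and (9) is linear in $(Z,A)$. The denominator is $\xi^2/2+O(\eta)$, so these coordinates are $O(\eta)$.

Let $\bar w=\eta^{-2}(0,1/\sqrt c,1)\in\mathbb C\times\mathbb R^2$. Choose the last coordinate of $y_n$, again $O(\eta)$, so that $\langle u_n,\bar w\rangle=1$. This equation also holds for every mover.

By (9), a token has gradient zero immediately after its birth. At an angle $\tau$ relative to its birth, whether it is alive or not,

$$g_n=-\tfrac{8\pi}3(1-\cos\tau)+O(\eta).\tag{10}$$

**The leader.** Before its event, token $i$ has $g_i=-\eta^3A(1-\omega j_i)=-4\pi/3+O(\eta)$. Movers, and tokens with value zero, have violations $O(\eta)$. It remains to show $g_n>g_i$ for every other live token $n$.

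If $\zeta$ does not change before the event of $n$, then $j_n>j_i$, and the claim follows from (9). Otherwise, since $\omega$ is small, it suffices to prove

$$\langle\zeta-\zeta_n^{\mathrm d},\zeta_n^{\mathrm b}\rangle>0.\tag{11}$$

If $n$ has age less than 1, then (11) follows from (6) and $\cos1>\cos(\pi/3)$.

For larger ages, consider each event that changes $\zeta$. An insertion at angle $\varphi$ moves $\zeta$ in direction $e^{\mathrm i\varphi}-\zeta$. A removal moves it in direction $\zeta-e^{\mathrm i(\varphi-4\pi/3)}$. If $n$ has age $\tau$, the inner products of these directions with $\zeta_n^{\mathrm b}$ are

$$\xi\Big(\mp\big(\tfrac12+\xi\big)\cos\tau-\tfrac{\sqrt3}2\sin\tau\Big)+O(\eta).$$

Both are negative for $1\le\tau\le\pi/3+O(\eta)$. This proves (11). Thus $i$ is the unique leader once the live tokens have small positive values.

**Positive token values.** Now let $\mu>0$. This disturbs each equation "$g_n=0$ after the birth of $n$" by an amount that tends to zero with $\mu$.

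Let $n'$ be the mover of positive sign that was inserted last before the birth of $n$. We restore the equation by adjusting $\langle z_n,z_{n'}\rangle$. No other birth equation is affected, because $\alpha_n=0$ at the birth of $n'$. The adjustments tend to zero with $\mu$, so the finitely many strict inequalities above persist.

At a split with token $i$ and newborn tokens $n,n'$, the gradient of $n$ before the event is $(1+Q_{nn'})\alpha_n^{\rm new}-Q_{in}\alpha_i^{\rm old}$. It is positive, because $Q_{nn'}$ and $\alpha_n^{\rm new}/\alpha_i^{\rm old}$ are both $1+O(\eta)$.

Thus both designated partners are violating before every event. After the event, newborn variables have gradient zero and the variables that died have negative gradients. Each event therefore solves its three-variable subproblem exactly.

**Reusing variables.** From phase $r^\star+10$ on, the construction is self-similar. Adding $6\pi$ to all angles maps variables to variables and multiplies all values by one common factor. It preserves the signs, the vectors $y_n$, the inner products of the $z_n$, and the linear terms $b_n=0$.

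Among the variables that die in phase $r^\star+30$ or later, we identify those that differ by such shifts. Identified variables have disjoint lives. For two classes, we take the inner product of the $z$-vectors from representatives born at most $2\pi$ apart, and set it to zero if there are none. This is well defined, since two such pairs of representatives differ by a common shift.

Variables that take part in an event or are alive at it are born less than $2\pi$ apart. Their inner products, and hence the birth equations, are unchanged. Formulas (7) and (9) remain valid up to errors that vanish with $\mu$.

A token's partners do not die before it does, so each token class still has only two partner classes. It may have a second parent, from before phase $r^\star+30$. Every class has at most four links, so the Gram matrix of the $z_n$ has eigenvalues at least $\eta/2$. Only $O(k)$ variables remain.

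**Selection of the partners.** Gains do not change if we multiply $u_n$ and $g_n$ by $s_n$. After doing so,

$$Q_B=(1-\eta)\mathbf 1\mathbf 1^{\mathrm T}+\eta M_B+O(\eta^2)$$

for $|B|\le3$. Here $M$ has unit diagonal, entries $1/20$ at links, and zeros elsewhere. We use the identity

$$g^{\mathrm T}(\sigma\mathbf 1\mathbf 1^{\mathrm T}+P)^{-1}g=\min_t\big\{t^2/\sigma+(g-t\mathbf 1)^{\mathrm T}P^{-1}(g-t\mathbf 1)\big\},$$

valid for $\sigma>0$ and positive definite $P$. For $|B|\in\{2,3\}$ it gives

$$2\eta\,\Gamma(B)=\Phi(B)+O(\eta),\qquad\Phi(B)=\max_{x\ne0,\ \mathbf 1^{\mathrm T}x=0}\frac{(g_B^{\mathrm T}x)^2}{x^{\mathrm T}M_Bx}.$$

Rescale the gradients so that the leader has $g_i=-1$, and omit errors $O(\eta)$. Live tokens then have gradients in $[-1,0]$, and all other violating variables have gradient zero. A parent of the leader has value zero. By (10) with $\tau=2\pi/3$, its gradient is negative, so it is not violating. The designated partners are thus the only candidates linked to $i$.

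For pairs, $\Phi(\{i,n\})=(1+g_n)^2/(2-2M_{in})$. This equals $10/19$ for a designated partner and is at most $1/2$ for any other candidate. Hence a designated partner $j$ is selected.

The leader is the only live token linked to $j$. Indeed, the token partners of a newborn token are not yet alive, and the two tokens that insert and remove a mover have disjoint lives. This leaves three cases for the third variable $n$.

- If $n$ is the other designated partner, then $\Phi(\{i,j,n\})=5/7$.
- If $n$ is linked to neither $i$ nor $j$, then $\Phi=\frac23(1+g_n+g_n^2)\le2/3$.
- If $n$ is linked to $j$ only, then $g_n=0$ and $\Phi=40/61<2/3$.

Hence the other designated partner is selected, and S3DO follows the schedule.

**Conclusion.** By (8), and because $b_n=0$ for tokens and for movers born in phase $r^\star+5$ or later,

$$\|b\|_2^2=O\Big(\eta^{-6}\sum_{-4\le r<r^\star+5}1/k_r\Big)=O(\eta^{-1}).$$

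There is a vector $w'$ in the span of the $z_n$ with $\langle u_n,w'\rangle=b_n$ for all $n$ and $\|w'\|^2\le2\|b\|_2^2/\eta$. Put $w_0=\bar w-w'$.

The initial point has $O(\eta^{-5})$ non-zero variables, and the total value of all variables is always $O(\eta^{-3})$. All gradients are bounded, and $Q$ has eigenvalues at least $\eta/2$. Each partner increases the gain by $\Omega(1/\eta)$. Lemma 2 thus applies with $H$ and $W$ depending only on $\eta$. The problem has $O(k)$ variables, and the run has $\Omega(\eta^5k^2)$ iterations. ∎

### 4.4 Comparison with SMO

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. Over all problems (1) with at most $m$ variables,*

$$\sup T_2/T_1=\Theta(m),\qquad\sup T_3/T_1=\Theta(m^2).$$

*Over all problems (1) with $T_1\le T$, the largest $T_2$ is $\Theta(T^2)$, whereas $T_3$ is unbounded once $T$ exceeds a constant. All constants depend only on $\varepsilon$.*

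*Proof.* Theorem 1 gives $T_1=\Theta(F)$. The upper bounds follow from Theorem 2. The lower bounds follow from Theorem 3 with $k=R$ and from Theorem 4. ∎

## 5 Discussion and Conclusions

We have determined the worst-case cost of enlarging the working set of SMO for SVMs without bias, at fixed accuracy. The speed-up of S2DO observed in [1] cannot be turned into a guarantee: S2DO can lose a factor proportional to the number of variables. It can also win by any factor. On a single switch it stops after one iteration, while SMO needs $\Theta(F)$.

The results also give a reason for stopping at size two. For two variables, including a most violating one guarantees an iteration bound in terms of $F$ and $\varepsilon$ alone, whatever the partner. For three variables no such bound exists, even with second order selection and exact subproblem solutions. Working sets of more than three variables cannot raise the worst-case factor beyond order $m^2$.

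Both slowdowns arise from using partners when the leader is about to hit a bound. The guard of Theorem 1 rules this out with one feasibility test per iteration. We have not evaluated it experimentally.

The examples are high-dimensional and finely tuned, and their constants are large. They make no claim about typical data, about solvers with shrinking, or about the Gaussian kernel. We also leave open the sharp dependence on $\varepsilon$, and whether $O(Fm^2)$ is tight when $F$ and $m$ both grow.

## References

[1] Ü. Dogan, T. Glasmachers, and C. Igel. Fast training of multi-class support vector machines. Technical Report 03/2011, University of Copenhagen, 2011.

[2] R.-E. Fan, P.-H. Chen, and C.-J. Lin. Working set selection using second order information for training support vector machines. *Journal of Machine Learning Research*, 6:1889–1918, 2005.

[3] E. Gladin and E. Ibodova. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240, 2026.

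[4] M. Gupta. Guarded block transfers for polytope distance: Linear convergence with explicit constants and gap-certified screening for SVM training. arXiv:2610.15829, 2026.

[5] S. P. Karimireddy, A. Koloskova, S. U. Stich, and M. Jaggi. Efficient greedy coordinate descent for composite problems. In *International Conference on Artificial Intelligence and Statistics (AISTATS)*, pages 2887–2896, 2019.

[6] E. Kopecká and A. Paszkiewicz. Strange products of projections. *Israel Journal of Mathematics*, 219:271–286, 2017.

[7] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In *Advances in Neural Information Processing Systems 28*, 2015.

[8] J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *International Conference on Machine Learning (ICML)*, 2015.

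[9] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169, 2023.

[10] I. Steinwart, D. Hush, and C. Scovel. Training SVMs without offset. *Journal of Machine Learning Research*, 12:141–202, 2011.

[11] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 185:487–520, 2021.

[12] K. Tsuji, K. Tanaka, and S. Pokutta. Pairwise conditional gradients without swap steps and sparser kernel herding. In *International Conference on Machine Learning (ICML)*, 2022.

## A From Warm Starts to the Origin

We prove Lemma 2. A first switch installs the linear term. A chain of further switches then loads the non-zero entries of $\alpha^0$, one at a time.

### A.1 Additional Variables

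Write $I=\{1,\dots,h\}$ and put $K=8H$. We choose, in this order and depending only on $H$, a small $\sigma>0$, a large $G$, a small $\kappa>0$, and a large $D$. Let $\Lambda=2H/\sigma$ and

$$r_a=b_a-\sum_{a'\le a}Q_{aa'}\alpha^0_{a'}\qquad(a\in I),$$

so that $|r_a|\le2H$.

We add *seeds* $s_1,\dots,s_h$, and fewer than $q$ extra seeds to make their number divisible by $q$. For $q=3$ we also add *decoys* $d_1,\dots,d_h$. Finally, we add switches $S_1,\dots,S_{h+1}$ with axes $\kappa v_1,\dots,\kappa v_{h+1}$. All $s_a,d_a,v_a$ are unit vectors. Their only other non-zero inner products are, for $a\in I$,

$$\langle s_a,u_a\rangle=-\sigma,\qquad\langle s_a,d_a\rangle=-2\sigma,\qquad\langle v_a,v_{a+1}\rangle=-\frac1{4K},$$

$$\langle v_a,s_a\rangle=\frac{\kappa G}K,\qquad\langle v_{a+1},s_a\rangle=-\frac{\kappa(G-\Lambda-\frac12)}K,\qquad\langle v_a,u_a\rangle=-\langle v_{a+1},u_a\rangle=\frac{\kappa r_a}K .$$

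These entries involve only $I$ and the new vectors, and their absolute row sums are at most $1/(2H)$. By (ii), the extended matrix $Q'$ satisfies

$$\tfrac12(Q\oplus\mathrm{Id})\preceq Q'\preceq\tfrac32(Q\oplus\mathrm{Id}).\tag{12}$$

The vectors therefore exist and are linearly independent.

Choose $w'$ in their span so that, at $w=w'$, the old variables have gradients $b_n$, the seeds have gradient $\Lambda$, and the decoys have gradient $-1/2$. The gradient of each $S_a$ is chosen so that it equals exactly $K$ when $S_a$ is due to fire in section A.2. These prescribed values are bounded in terms of $H$. By (i) and (12), $\|w'\|^2=O_H(W)$, with a constant independent of $D$.

Let $e_0$ be a new orthogonal unit vector and put $w_s=w'+\sqrt{DW}\,e_0$. Add a switch $S_0$ with axis $w_s/\|w_s\|^2$, and give its members the first indices. This axis can be made arbitrarily short by increasing $D$. The vectors of all variables are linearly independent.

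### A.2 The Run

In the first iteration $S_0$ fires, which gives $w=w_s$. We claim that the run continues as follows.

1. The seeds are raised to the value $\Lambda$, $q$ at a time.
2. For $a=1,\dots,h$, first $S_a$ fires. Then one iteration resets $s_a$ to zero and sets $\alpha_a=\alpha_a^0$.
3. $S_{h+1}$ fires.
4. The $T$ iterations of the warm problem follow.

**Gradients along this run.** Firing $S_a$ adds $(K/\kappa)v_a$ to $w$. This resets its own gradient to zero and raises those of its neighbors in the chain by $1/4$. Seeds and old variables affect these gradients only by $O(\kappa^2)$, with a constant depending on the earlier choices. Up to such errors, the next switch has gradient $K$, later switches have gradient $K-1/4$, and switches that have fired have gradient $0$ or $1/4$.

The firing of $S_a$ also lowers the gradient of $s_a$ from $0$ to $-G$, and that of $u_a$ by $r_a$. The firing of $S_{a+1}$ undoes the second change. From then on, the seed $s_a$ has gradient $-1/2+\sigma\alpha_a\in[-1/2,0]$. In stages 1–3, all old variables and decoys have $|g_n|\le6H<K$.

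The old variables satisfy $\alpha^{\mathrm T}Q\alpha=O_H(W)$ throughout. In stages 1–3 this follows from (ii). In stage 4 the warm objective is at least its initial value, hence at least $-\frac32H^2$, while (i) gives $b^{\mathrm T}\alpha\le2\sqrt{W\alpha^{\mathrm T}Q\alpha}$. By (12), $\|w-w_s\|^2=O_H(W)$. The gradient of $S_0$ is thus

$$-\langle w',w-w_s\rangle/\|w_s\|^2=O_H(1/D),$$

which is negligible.

**Stage 1.** An unraised seed leads. Another unraised seed increases the gain by $\Lambda^2/2$. By (2), any other variable increases it by $O(H^2)$, which is less for small $\sigma$. The seeds are orthogonal, so the step sets the selected ones to $\Lambda$.

**Stages 2 and 3.** The switch that is due has the largest violation, so it fires. After $S_a$ has fired, for $a\le h$, the seed $s_a$ leads with gradient $-G$. All other gradients are $O(H)$.

The variables $u_a$ and $d_a$ are violating, with gradients $2H+\alpha_a^0$ and $4H-1/2$. By (2), each increases the gain by $\Omega(\sigma^2G^2)$, whether or not the other has been selected. Every other variable increases the gain of $\{s_a\}$, and that of $\{s_a,d_a\}$, by $O(H^2)$. For $q=2$ the partner is therefore $u_a$. For $q=3$ the decoy is selected first, because its inner product with $s_a$ is twice as large in modulus, and then $u_a$ is selected.

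After the claimed step, $u_a$ has gradient zero by the definition of $r_a$. The seed has gradient $-G+\Lambda+\sigma\alpha_a^0<0$. The decoy, which stays at zero, has gradient $-1/2$. Hence the step solves the subproblem.

**Stage 4.** The old variables now have the values $\alpha^0$, and their gradient is $b-Q\alpha$. Every additional variable has $|g_n|\le1/2$, so it cannot lead. Its inner products with old variables have modulus at most $\sigma$. By (2) and (iii), it increases the gain by at most $1/8+O_H(\sigma)<1$, so it cannot be a partner. The warm run is therefore reproduced. All iterations so far have $V\ge1>\varepsilon$, so the solver does not stop early.

### A.3 The Optimal Value

By (i) and (12), there is a vector of squared norm $O_H(W)$ whose inner product is at least $1$ with every old vector, equal to $1$ with every seed and decoy, and equal to $1/\kappa$ with every $v_a$. Adding a multiple of $e_0$ of length $O_H(\sqrt W)$ gives a vector $\hat w$ that has inner product at least one with the vector of every variable, including those of $S_0$. For every feasible $\alpha$,

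$$f(\alpha)\le\langle w,\hat w\rangle-\tfrac12\|w\|^2\le\tfrac12\|\hat w\|^2=O_H(W).$$

This completes the proof of Lemma 2. ∎
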